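# OPTIMAL NONPARAMETRIC ESTIMATION WITH AGGREGATED DATA AND AN UNKNOWN FAMILY COMPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the density and regression function of individual data at a point, when only family totals are recorded and the members of a family share a component of unknown distribution. Families of at least two sizes, none of size one, are observed in comparable numbers. We assume finite fourth moments, and that the characteristic functions of the covariate components have no zeros and decay, with their first derivatives, at known algebraic rates. Regression needs further regularity conditions. Under a nondegeneracy condition our estimators are asymptotically normal and have consistent standard errors. No symmetry, parametric form or preliminary estimator of the family component is assumed. We also find the exact order of the minimax mean squared error over sufficiently large classes of this kind. It is governed by the second smallest family size.

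**Keywords:** Aggregated data; asymptotic normality; deconvolution; minimax rate; nonparametric regression.

**JEL Nos.:** C13, C14.

## 1 INTRODUCTION

Household surveys often record income or consumption only as a family total, while the relationship of economic interest holds between individual quantities. Recovering that relationship is a nonlinear deconvolution problem. It is harder when relatives resemble one another, because the common part of a total must then be separated from the individual parts.

Linton and Whang (2002), henceforth LW, model the resemblance by an additive family component and prove asymptotic normality of kernel estimators of the individual density and regression function. Their theorems take as given an estimator of the characteristic function of the family component. It must converge uniformly, with three derivatives, at a sufficiently fast polynomial rate (their Assumptions E1 and E2). They suggest candidates for symmetric or parametric components but do not establish this rate.

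Later work on grouped data has mostly dealt with independent group members. Meister (2007) and Duval and Kappus (2017) obtain minimax rates for the integrated squared error of density estimators, up to logarithms in the skewed case. Delaigle and Zhou (2015) treat group testing with aggregated covariates. Closest to our setting, Meister, Stadtmüller and Wagner (2010) show that averages over two different numbers of replicates identify a density observed with unknown errors, and they obtain nearly optimal rates. In the present model their target is the density of the family component.

We prove asymptotic normality in the model of LW, in the case of algebraic decay, without Assumptions E1 and E2. We use two family sizes and finite fourth moments, and we treat the decay exponents as known. For the same order of variance, our lower restriction on the bandwidth $h$ is weaker than theirs by two powers of $h$. This yields confidence intervals at nondegenerate points $x\neq0$ with no smoothness beyond that implied by the conditions on the Fourier transforms.

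Under Assumptions A and B below, with a sufficiently large constant, we also show that the minimax mean squared error at a point has exact order
$$n^{-2k/(2k+2(s-1)\beta_1+1)}$$
for both the density and the regression function. Here $\beta_1$ is the decay exponent of the individual component, $k$ is the smoothness at the point, and $s$ is the *second* smallest family size. The rate formula of LW for the smallest families therefore cannot be attained uniformly from the totals alone. We know of no earlier minimax result for these two functions with an unknown family component.

Section 2 gives the model and the estimators, Section 3 the results, and Section 4 the implied bandwidths. All proofs are in the appendix. Numbered statements of LW refer to the July 2000 discussion paper version.

We write $\langle t\rangle=1+|t|$ and $\mathcal FG(t)=\int e^{itz}G(z)dz$. The norm in $L^j(P)$ is $\|\cdot\|_j$, and $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from zero and infinity. Convergence in distribution is written $\Longrightarrow$.

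## 2 MODEL SPECIFICATION AND ESTIMATION

A family of size $\rho$ consists of the pairs
$$Y_j=Y_{0j}+\eta,\qquad X_j=X_{0j}+\varepsilon,\qquad j=1,\dots,\rho. \tag{1}$$
The individual components $(Y_{0j},X_{0j})$ are i.i.d. and independent of the family component $(\eta,\varepsilon)$. Both distributions are unknown and do not depend on $\rho$. Families are independent. We see only the totals or, equivalently, the averages
$$V=\frac1\rho\sum_{j=1}^\rho Y_j,\qquad U=\frac1\rho\sum_{j=1}^\rho X_j .$$

The observed sizes form a fixed finite set whose two smallest elements are $r$ and $s$, with $2\le r<s$. To simplify the notation, we suppose that there are $2n$ families of each size. The targets, at a fixed point $x$, are the density $f_X$ of $X=X_0+\varepsilon$ and the regression function $m(x)=E(Y|X=x)$. Put $g_X=mf_X$.

Let $\phi_0$ and $\phi_\varepsilon$ be the characteristic functions of $X_0$ and $\varepsilon$, assumed to have no zeros. All logarithms are continuous and vanish at the origin. Put
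$$\psi=\log\phi_0,\qquad a_0(t)=\frac{E[Y_0e^{itX_0}]}{\phi_0(t)},\qquad a_\varepsilon(t)=\frac{E[\eta e^{it\varepsilon}]}{\phi_\varepsilon(t)} .$$
For a family of size $\rho\ge1$, let $f_\rho$ be the density of $U$, and let
$$\phi_\rho(t)=Ee^{itU},\qquad \gamma_\rho(t)=E[Ve^{itU}],\qquad \Lambda_\rho=\log\phi_\rho,\qquad A_\rho=\gamma_\rho/\phi_\rho .$$
Independence gives
$$\Lambda_\rho(t)=\rho\,\psi(t/\rho)+\log\phi_\varepsilon(t),\qquad A_\rho(t)=a_0(t/\rho)+a_\varepsilon(t). \tag{2}$$
Since $\phi_1=\mathcal Ff_X$ and $\gamma_1=\mathcal Fg_X$, the task is to pass from sizes $r$ and $s$ to size one.

### 2.1 Elimination of the Family Component

The family component cancels from $\Lambda_r-\Lambda_s$ and from $A_r-A_s$, and what remains telescopes along a geometric sequence of frequencies. Such sequences were used by Belomestny (2003), and identification from two levels of averaging is due to Meister, Stadtmüller and Wagner (2010).

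Let $q=r/s$ and let $J\ge1$ be an integer. Index by $\ell$ the following $4J+1$ triples $(\kappa_\ell,\rho_\ell,b_\ell)$, each consisting of a sign, a size and a scale. The first is $(1,r,1)$, and the others are
$$(1,r,rq^j),\quad(-1,s,rq^j),\quad(-1,r,q^j),\quad(1,s,q^j),\qquad j=0,\dots,J-1 .$$
For functions $F_r$ and $F_s$, write $F_{[\ell]}(t)=F_{\rho_\ell}(b_\ell t)$.

**Lemma 1** *Suppose that $\phi_0$ and $\phi_\varepsilon$ have no zeros and that $X_0$, $Y_0$ and $\eta$ are integrable. Then*
$$\Lambda_1(t)=\sum_\ell\frac{\kappa_\ell}{b_\ell}\Lambda_{[\ell]}(t)+q^{-J}\{\psi(q^Jt)-r\psi(q^Jt/r)\}, \tag{3}$$
$$A_1(t)=\sum_\ell\kappa_\ell A_{[\ell]}(t)+\{a_0(q^Jt)-a_0(q^Jt/r)\}. \tag{4}$$
*The last term in each equation tends to zero as $J\to\infty$.*

From now on $J=\lceil2\log n/\log(1/q)\rceil$.

### 2.2 Estimation of $f_X$ and $m$

Let $K$ be a kernel whose Fourier transform $\phi_K$ is even and infinitely differentiable, equals one on $[-1/2,1/2]$, is positive on $(-1,1)$, and vanishes elsewhere. For a bandwidth $h$, put
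$$\mathcal K[F]=\frac1{2\pi}\int e^{-itx}\phi_K(th)F(t)\,dt .$$
Divide the families of each size $\rho\in\{r,s\}$ into two halves of $n$ families. Let $\widetilde E_\rho$ denote the average over the first half and $\widehat E_\rho$ the average over the second.

The first half gives pilot estimates. Let $\alpha$ be the decay exponent of $\phi_s$, specified in Assumption A. Put $\omega=K/K(0)$ and
$$w(u)=\max\{n^{-1/3}\langle u\rangle^{(2\alpha+2)/3}-1,\,0\},$$
$$\widetilde\phi_\rho(u)=\widetilde E_\rho\big[e^{iuU}\omega(w(u)U)\big],\qquad \widetilde\gamma_\rho(u)=\widetilde E_\rho\big[Ve^{iuU}\omega(w(u)U)\big]. \tag{5}$$
The factor $\omega$ averages the empirical transform over the frequencies within distance $w(u)$ of $u$. This lets us use frequencies at which $|\phi_s|$ is much smaller than $n^{-1/2}$. With $\widetilde\Lambda_\rho=\log\widetilde\phi_\rho$ and $\widetilde A_\rho=\widetilde\gamma_\rho/\widetilde\phi_\rho$, Lemma 1 suggests
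$$\widetilde\phi_1=\exp\Big(\sum_\ell\frac{\kappa_\ell}{b_\ell}\widetilde\Lambda_{[\ell]}\Big),\qquad \widetilde A_1=\sum_\ell\kappa_\ell\widetilde A_{[\ell]} .$$

The second half removes the first order error of the pilots, as in the split-sample one-step estimators of Bickel (1982) and Schick (1986). Let $\widehat\phi_\rho(u)=\widehat E_\rho e^{iuU}$ and $\widehat\gamma_\rho(u)=\widehat E_\rho[Ve^{iuU}]$, and put
$$\widehat\phi_1=\widetilde\phi_1\Big\{1+\sum_\ell\frac{\kappa_\ell}{b_\ell}\Big(\frac{\widehat\phi_{[\ell]}}{\widetilde\phi_{[\ell]}}-1\Big)\Big\},\qquad 
\widehat\gamma_1=\widetilde A_1\widehat\phi_1+\widetilde\phi_1\sum_\ell\kappa_\ell\frac{\widehat\gamma_{[\ell]}-\widetilde A_{[\ell]}\widehat\phi_{[\ell]}}{\widetilde\phi_{[\ell]}} . \tag{6}$$
Our estimators are
$$\widehat f_X(x)=\mathcal K[\widehat\phi_1],\qquad \widehat g_X(x)=\mathcal K[\widehat\gamma_1],\qquad \widehat m(x)=\widehat g_X(x)/\widehat f_X(x). \tag{7}$$
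They are real by conjugate symmetry. We set them to zero if $\widetilde\phi_r$ or $\widetilde\phi_s$ has a zero in $[-r/h,r/h]$, and we set any ratio with zero denominator to zero.

## 3 ASYMPTOTIC PROPERTIES

Call a function $F$ *$k$-smooth at $x$* if some polynomial $Q$ of degree less than $k$ satisfies $|F(x+u)-Q(u)|\le L|u|^k$ for all $u$. For bounded $F$ this is a local condition, up to the value of the constant $L$.

### 3.1 Density Estimation

**Assumption A:** The constants $\beta_1\ge1$ and $\beta_2\ge0$ satisfy $\beta:=\beta_1+\beta_2>1$, and $\alpha=s\beta_1+\beta_2$. For some $L<\infty$ and all $t$:

(i) $L^{-1}\le\langle t\rangle^{\beta_1}|\phi_0(t)|\le L$ and $L^{-1}\le\langle t\rangle^{\beta_2}|\phi_\varepsilon(t)|\le L$.

(ii) $\langle t\rangle^{\beta_1+1}|\phi_0'(t)|\le L$ and $\langle t\rangle^{\beta_2+1}|\phi_\varepsilon'(t)|\le L$.

(iii) $EX_0^4+E\varepsilon^4\le L$.

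(iv) If $x=0$, then $k=\beta-1$. If $x\ne0$, then either $k=\beta$, or $k>\beta$ and $f_X$ is $k$-smooth at $x$.

**Remark.** Given (iii), parts (i) and (ii) follow from Assumptions A(i)–(ii) of LW. They cover gamma and centred Laplace components and, as in LW, they place the roughest point of $f_X$ at the origin. The value $\beta_2=0$ allows the family component to be absent without our knowing it. Part (iv) is no restriction unless $k>\beta$.

For a family of size $\rho\in\{r,s\}$, define
$$Z^f_\rho=\sum_{\ell:\rho_\ell=\rho}\frac{\kappa_\ell}{b_\ell}\,\mathcal K\Big[\frac{\phi_1(t)}{\phi_{[\ell]}(t)}e^{ib_\ell tU}\Big]. \tag{8}$$
Let
$$\sigma_{n1}^2(x)=\frac{\operatorname{var}Z_r^f+\operatorname{var}Z_s^f}n,\qquad \delta_n=\big(nh^{2(s-1)\beta_1+1}\big)^{-1/2},$$
and let $f_X^*(x)=\mathcal K[\phi_1]=\int K(u)f_X(x-hu)du$.

**Theorem 2** *Suppose that Assumption A holds and that $f_s(x/r)>0$. (a) If $h\log n\to0$ and $nh^{2\alpha-1}\to\infty$, then $\sigma_{n1}(x)\asymp\delta_n$ and*
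$$\frac{\widehat f_X(x)-f_X^*(x)}{\sigma_{n1}(x)}\Longrightarrow N(0,1).$$
*(b) If in addition $x\neq0$ and $nh^{2k+2(s-1)\beta_1+1}\to0$, then*
$$\frac{\widehat f_X(x)-f_X(x)}{\sigma_{n1}(x)}\Longrightarrow N(0,1).$$

**Remarks.** 1. Theorem 1 of LW, applied to families of size $s$, has a variance of the same order. It requires Assumption E1 and, among other restrictions, $nh^{2\alpha+1}\to\infty$. For $k=\beta$, undersmoothing means $nh^{2\alpha+1}\to0$. Their restriction excludes this, and ours allows it.

2. More generally, the bandwidth conditions in Theorem 1(b) of LW are compatible only if $k>\beta$. But their assumption that $f_X$ has $k$ bounded derivatives on the whole line forces $k\le\beta-1$. To see this, take a nonzero smooth $\chi\ge0$ supported in $[1,2]$. Their A(i) gives $|\int\phi_1(t)\chi(ht)dt|\asymp h^{\beta-1}$. The same integral equals $\int f_X(hz)\mathcal F\chi(z)dz$, which is $O(h^k)$ because all moments of $\mathcal F\chi$ vanish. This is why A(iv) is local.

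Let $\widetilde Z^f_\rho$ be (8) with $\phi_1$ and $\phi_{[\ell]}$ replaced by their pilot estimates. Write $\widehat{\operatorname{var}}$ for the empirical variance over the second half of the sample, and put
$$\widehat\sigma_{n1}^2(x)=n^{-1}\big(\widehat{\operatorname{var}}\,\widetilde Z_r^f+\widehat{\operatorname{var}}\,\widetilde Z_s^f\big).$$

**Lemma 3** *In the setting of Theorem 2(a), $\widehat\sigma_{n1}(x)/\sigma_{n1}(x)\to1$ in probability.*

**Corollary 4** *In the setting of Theorem 2(b), $\{\widehat f_X(x)-f_X(x)\}/\widehat\sigma_{n1}(x)\Longrightarrow N(0,1)$.*

### 3.2 Regression Estimation

**Assumption B:**

(i) $EY_0^4+E\eta^4\le L$.

(ii) For $a\in\{a_0,a_\varepsilon\}$ and all $t,u$, we have $|a(t)|\le L$ and $|a(t)-a(u)|\le L(1+|t-u|)/\langle t\rangle$.

(iii) If $k>\beta$, then $g_X$ is $k$-smooth at $x$.

(iv) $f_X(x)\ge1/L$.

**Remark.** Part (ii) holds for some $L$ if $a(t)=O(1/\langle t\rangle)$, which follows from Assumptions B(i)–(ii) of LW. It also holds if $a$ is bounded and $a'(t)=O(1/\langle t\rangle)$. Both $\phi_1$ and $\gamma_1$ are integrable, and we use the continuous versions of $f_X$ and $g_X$. No density is assumed for $Y$, and the joint characteristic functions may have zeros.

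Define
$$Z^g_\rho=\sum_{\ell:\rho_\ell=\rho}\kappa_\ell\,\mathcal K\Big[\frac{\phi_1(t)}{\phi_{[\ell]}(t)}\Big(\frac{A_1(t)}{b_\ell}-A_{[\ell]}(t)+V\Big)e^{ib_\ell tU}\Big],\qquad Z^m_\rho=\frac{Z_\rho^g-m(x)Z_\rho^f}{f_X(x)} . \tag{9}$$
Let $\sigma_{n2}^2(x)=n^{-1}(\operatorname{var}Z_r^m+\operatorname{var}Z_s^m)$, $g_X^*(x)=\mathcal K[\gamma_1]$ and $m^*(x)=g_X^*(x)/f_X^*(x)$.

**Theorem 5** *Suppose that Assumptions A and B hold, that $f_s(x/r)>0$, and that for families of size $s$ the function $\operatorname{var}(V|U=u)$ is bounded away from zero near $u=x/r$. (a) If $h\log n\to0$ and $nh^{2\alpha-1}\to\infty$, then $\sigma_{n2}(x)\asymp\delta_n$ and*
$$\frac{\widehat m(x)-m^*(x)}{\sigma_{n2}(x)}\Longrightarrow N(0,1).$$
*(b) If in addition $x\ne0$ and $nh^{2k+2(s-1)\beta_1+1}\to0$, then*
$$\frac{\widehat m(x)-m(x)}{\sigma_{n2}(x)}\Longrightarrow N(0,1).$$

Let $\widetilde Z^g_\rho$ be the pilot version of $Z_\rho^g$, and put
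$$\widetilde Z_\rho^m=\frac{\widetilde Z_\rho^g-\widehat m(x)\widetilde Z_\rho^f}{\widehat f_X(x)},\qquad \widehat\sigma_{n2}^2(x)=n^{-1}\big(\widehat{\operatorname{var}}\,\widetilde Z_r^m+\widehat{\operatorname{var}}\,\widetilde Z_s^m\big).$$

**Lemma 6** *In the setting of Theorem 5(a), $\widehat\sigma_{n2}(x)/\sigma_{n2}(x)\to1$ in probability.*

**Corollary 7** *In the setting of Theorem 5(b), $\{\widehat m(x)-m(x)\}/\widehat\sigma_{n2}(x)\Longrightarrow N(0,1)$.*

### 3.3 Optimal Rates of Convergence

Fix the family sizes and $\beta_1,\beta_2,x,k$. Let $\mathcal P_A$ be the set of models (1) that satisfy Assumption A with constant $L$. Let $\mathcal P_{AB}$ consist of those that also satisfy Assumption B.

**Theorem 8** *For every sufficiently large $L$, as $n\to\infty$,*
$$\inf_{\bar f}\sup_{\mathcal P_A}E\{\bar f-f_X(x)\}^2\;\asymp\;\inf_{\bar m}\sup_{\mathcal P_{AB}}E\{\bar m-m(x)\}^2\;\asymp\; n^{-2k/(2k+2(s-1)\beta_1+1)} .$$
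*The infima are over all estimators based on the totals of all observed sizes. The upper bounds hold for every $L$.*

**Remarks.** 1. Without extra smoothness, the rate is $n^{-2\beta/(2\alpha+1)}$ at $x\ne0$ and $n^{-2(\beta-1)/(2\alpha-1)}$ at $x=0$. For example, let $\beta_1=\beta_2=2$, as for Laplace components, and let $r=2$, $s=3$. The rate at $x\neq0$ is $n^{-8/17}$, whereas the formula with $r$ in place of $s$ gives $n^{-8/13}$.

2. The lower bound uses two models with different targets under which families of size $r$ have exactly the same distribution. Hence a single size $r\ge2$ identifies neither $f_X(x)$ nor $m(x)$.

3. The minimax risk cannot increase when families are added. The theorem therefore also holds when the numbers of families of the various sizes are merely of order $n$.

## 4 BANDWIDTH SELECTION

For estimation, take $h=C_1n^{-1/(2k+2(s-1)\beta_1+1)}$. The proof of Theorem 8 shows that, for $C_1$ large enough, the estimators (7) attain the optimal rate with any prescribed probability below one. A combination of their medians over subsamples attains it in mean square. At $x=0$ this bandwidth has $nh^{2\alpha}\to0$, so the estimator does use frequencies where $|\phi_s|=o(n^{-1/2})$.

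For confidence intervals at $x\ne0$, any $h\asymp n^{-a}$ with
$$\frac1{2k+2(s-1)\beta_1+1}<a<\frac1{2\alpha-1}$$
satisfies the bandwidth conditions of Corollaries 4 and 7. In particular, $a=1/(2\alpha)$ is admissible for every $k\geq\beta$.

## 5 CONCLUSIONS AND EXTENSIONS

Under Assumptions A and B, two family sizes suffice for rate-optimal estimation of the individual density and regression function, and for inference at nondegenerate points $x\neq0$. The larger of the two smallest sizes determines the rate, and further sizes do not improve it. We have not treated exponential decay, and our tuning parameters depend on the decay exponents. Data-driven tuning and finite sample performance remain to be studied.

## REFERENCES

Belomestny, D. (2003). Rates of convergence for constrained deconvolution problem. arXiv:math/0306237.

Bickel, P.J. (1982). On adaptive estimation. *The Annals of Statistics* 10, 647–671.

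Delaigle, A. and W.-X. Zhou (2015). Nonparametric and parametric estimators of prevalence from group testing data with aggregated covariates. *Journal of the American Statistical Association* 110, 1785–1796.

Devroye, L., M. Lerasle, G. Lugosi and R.I. Oliveira (2016). Sub-Gaussian mean estimators. *The Annals of Statistics* 44, 2695–2725.

Duval, C. and J. Kappus (2017). Nonparametric adaptive estimation for grouped data. *Journal of Statistical Planning and Inference* 182, 12–28. arXiv:1606.01117.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics* 19, 1257–1272.

Linton, O. and Y.-J. Whang (2002). Nonparametric estimation with aggregated data. *Econometric Theory* 18, 420–468. Earlier version: STICERD Discussion Paper EM/00/397, July 2000.

Meister, A. (2007). Optimal convergence rates for density estimation from grouped data. *Statistics & Probability Letters* 77, 1091–1097.

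Meister, A., U. Stadtmüller and C. Wagner (2010). Density deconvolution in a two-level heteroscedastic model with unknown error density. *Electronic Journal of Statistics* 4, 36–57.

Neumann, M.H. and M. Reiß (2009). Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli* 15, 223–248.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *The Annals of Statistics* 14, 1139–1151.

## APPENDIX

The positive constants $c$ and $C$ may change from line to line. They depend only on $L,\beta_1,\beta_2,k,x,K$ and the family sizes. In Lemma 13 and the proofs that use it, they may also depend on the model. When only the density is concerned we take $Y_0=\eta=0$, so that B(i)–(iii) hold. Part B(iv) is used only for statements about $m$.

**Proof of Lemma 1.** By (2), $(\Lambda_r-\Lambda_s)(ru)=r\{\psi(u)-q^{-1}\psi(qu)\}$ and $(A_r-A_s)(ru)=a_0(u)-a_0(qu)$. Hence
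$$\sum_{j<J}\frac{(\Lambda_r-\Lambda_s)(rq^ju)}{rq^j}=\psi(u)-q^{-J}\psi(q^Ju),\qquad \sum_{j<J}(A_r-A_s)(rq^ju)=a_0(u)-a_0(q^Ju).$$
Use these with $u=t$ and $u=t/r$ in
$$\Lambda_1(t)=\Lambda_r(t)+\psi(t)-r\psi(t/r),\qquad A_1(t)=A_r(t)+a_0(t)-a_0(t/r).$$
This gives (3) and (4). The last terms tend to zero because $\psi$ is differentiable and $a_0$ is continuous at zero. ■

Put $T=1/h$ and
$$\theta(u)=n^{-1/2}\langle u\rangle^{\alpha-1/2},\qquad\theta_n=n^{-1/2}T^{\alpha-1/2},\qquad B_n=T^{\alpha-\beta+1/2},$$
so that $\delta_n=B_n/\sqrt n=T^{1-\beta}\theta_n$. In Lemmas 9–13 we assume A, B(i)–(iii) and
$$n\ge n_0,\qquad T\ge\log n,\qquad\theta_n\le c_0, \tag{10}$$
where $n_0$ is a large constant and $c_0\le 1$ a small one. Since $s\ge3$, $\beta_1\ge1$ and $\beta>1$, we have
$$\alpha>3,\qquad B_n\ge T^{5/2},\qquad T\le n^{1/5},\qquad J\le CT .$$
Apart from the first, the scales $b_\ell\le r$ form four geometric progressions. So for each fixed $a>0$,
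$$\sum_\ell b_\ell^a\le C,\qquad\sum_{\ell:\,b_\ell T>1}b_\ell^{-a}\le CT^a. \tag{11}$$

For $\rho\in\{1,r,s\}$, equation (2) and the assumptions give
$$|\phi_\rho(u)|\asymp\langle u\rangle^{-\rho\beta_1-\beta_2},\qquad|\Lambda_\rho'(u)|\le C/\langle u\rangle,\qquad|A_\rho(u)|\le C. \tag{12}$$
Together with B(ii), this shows that for $|v|\le\langle u\rangle/2$,
$$|\phi_\rho(u+v)-\phi_\rho(u)|+|\gamma_\rho(u+v)-\gamma_\rho(u)|\le C|\phi_\rho(u)|\frac{1+|v|}{\langle u\rangle}. \tag{13}$$

For $\rho\in\{r,s\}$ and almost every $u$, we also have
$$E(1+V^4|U=u)f_\rho(u)\le C. \tag{14}$$
Indeed, $V^4\le8(\rho^{-1}\sum_jY_{0j}^4+\eta^4)$. Given one pair $(Y_{0j},X_{0j})$, the density of $U$ is at most $\int|\phi_0(t/\rho)|^{\rho-1}|\phi_\varepsilon(t)|dt\le C$. Given $(\eta,\varepsilon)$, it is at most $\int|\phi_0(t/\rho)|^\rho dt\le C$. Now use B(i).

Finally, $\psi''$ and $a_0'$ are bounded by $C$ on $[-1,1]$, and $q^J\le n^{-2}$. Thus for $|t|\le T$ the last terms of (3) and (4), which we call $e_1(t)$ and $e_2(t)$, satisfy
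$$|e_1(t)|+|e_2(t)|\le Cq^J\langle t\rangle^2\le C/n. \tag{15}$$

**Lemma 9** *We have $|f_X^*(x)-f_X(x)|+|g_X^*(x)-g_X(x)|\le Ch^k$.*

**Proof.** We treat $g_X$; the proof for $f_X$ is the same. The error is $(2\pi)^{-1}\int e^{-itx}F(t)dt$, where $F(t)=\{\phi_K(th)-1\}\gamma_1(t)$. By (12) it is at most $Ch^{\beta-1}$ in modulus, which settles the case $x=0$. If $x\ne0$, then
$$2\int e^{-itx}F(t)dt=\int e^{-itx}\{F(t)-F(t+\pi/x)\}dt .$$
The last integrand vanishes for $|t|\le T/4$. Elsewhere it is bounded by $C\langle t\rangle^{-\beta-1}$, by (13) and the smoothness and compact support of $\phi_K$. This gives the bound $Ch^\beta$. If $k>\beta$, use $k$-smoothness and the fact that $K$ is a Schwartz function with integral one whose moments of positive order vanish. ■

For $\rho\in\{r,s\}$, define the relative pilot errors and their sums
$$\xi_\rho=\frac{|\widetilde\phi_\rho-\phi_\rho|}{|\phi_\rho|},\qquad\zeta_\rho=\frac{|\widetilde\gamma_\rho-\gamma_\rho|}{|\phi_\rho|},\qquad D=\sum_\ell\frac{\xi_{[\ell]}}{b_\ell},\qquad H=n^{-1/2}+D+\sum_\ell\zeta_{[\ell]} .$$

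**Lemma 10** *(a) $\|H(t)\|_2\le C\theta(t)^{2/3}$ for $|t|\le T$. (b) $\|\sup_{|t|\le T}D(t)\|_2\le C\theta_n^{1/2}$.*

**Proof.** Let $|u|\le rT$, and write $w=w(u)$ and $\theta=\theta(u)$. Then $1+w=\max\{\langle u\rangle\theta^{2/3},1\}$. By (10), we have $w\le\langle u\rangle/2$, $1+w\le n$ and $|w'|\le C$, and $w=0$ on $[-1,1]$. The ratio $N=\langle u\rangle/(1+w)$ satisfies $1\le N\le\theta^{-2/3}$.

First consider the bias. We have
$$E\widetilde\phi_\rho(u)=\frac{\int\phi_\rho(u+vw)\phi_K(v)dv}{\int\phi_K(v)dv},$$
and likewise for $\widetilde\gamma_\rho$. Both biases vanish if $w=0$. Otherwise (13) bounds them by $C|\phi_\rho(u)|\theta^{2/3}$.

Next let $W=\widetilde\phi_\rho-E\widetilde\phi_\rho$, a centred average of copies of $S(u)=e^{iuU}\omega(w(u)U)$. For $j=2,4$,
$$E|S|^j+E|VS|^2\le C(1+w)^{-1},\qquad E|S'|^j\le C(1+w)^{-j-1}.$$
These bounds follow from the moment assumptions when $w\le1$. When $w>1$ they follow from (14) and the rapid decay of $\omega$ and $\omega'$. The fourth moment of a centred average of $n$ copies of $S$ is at most $C\{n^{-2}(E|S|^2)^2+n^{-3}E|S|^4\}$, and likewise for $S'$. Hence
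$$\|W\|_4+(1+w)\|W'\|_4+\|\widetilde\gamma_\rho-E\widetilde\gamma_\rho\|_2\le C\{n(1+w)\}^{-1/2}\le C|\phi_\rho(u)|\,\theta N^{1/2}. \tag{16}$$
Adding the bias, we get
$$\|\xi_\rho(u)\|_2+\|\zeta_\rho(u)\|_2\le C\theta(u)^{2/3}. \tag{17}$$

On $[-1,1]$ there is no bias, $W(0)=0$, and $\sup|W'|\le|W'(0)|+\int_{-1}^1|W''|$. The moment assumptions therefore give
$$\Big\|\sup_{0<|u|\le1}\frac{\xi_\rho(u)}{|u|}\Big\|_2+\sup_{|u|\le1}\|\zeta_\rho(u)\|_2\le Cn^{-1/2}. \tag{18}$$
Apply (17) to the terms of $H(t)$ with $b_\ell|t|>1$ and (18) to the others. This yields
$$\|H(t)\|_2\le Cn^{-1/3}|t|^{(2\alpha-1)/3}\sum_\ell b_\ell^{(2\alpha-1)/3-1}+CJn^{-1/2}\langle t\rangle .$$
Part (a) follows from (11), since $(2\alpha-1)/3>1$ and $J\le C\log n$.

For (b), let $I=[M/2,M]$ with $1\le M\le rT$. On $I$, each of $\langle u\rangle$, $1+w$ and $|\phi_\rho|$ varies by a bounded factor. Take expectations in
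$$\sup_I|W|^4\le|I|^{-1}\int_I|W|^4+4\int_I|W|^3|W'| ,$$
and use Hölder's inequality and (16). With $\theta$ and $N$ evaluated at $M$, the result is
$$\big\|\sup\nolimits_I|W/\phi_\rho|\big\|_4\le C\theta N^{3/4}\le C\theta^{1/2}.$$
Adding the bias and summing over dyadic intervals gives $\|\sup_{1\le|u|\le M}\xi_\rho(u)\|_2\le C\theta(M)^{1/2}$. Use this with $M=b_\ell T$ whenever $b_\ell T>1$, and use (18) at frequencies in $[-1,1]$. Then
$$\Big\|\sup_{|t|\le T}D(t)\Big\|_2\le C\theta_n^{1/2}\sum_\ell b_\ell^{(2\alpha-1)/4-1}+CJTn^{-1/2}\le C\theta_n^{1/2},$$
because $(2\alpha-1)/4>1$ and $JTn^{-1/2}\le C\theta_n$. ■

Let $E_*$ denote expectation given the first half of the sample. We use the seminorm $\|Z\|_*=\|Z-E_*Z\|_2$.

**Lemma 11** *Let $(V,U)$ come from a second-half family of size $\rho\in\{r,s\}$, and let*
$$Z=\sum_{\ell:\rho_\ell=\rho}\int_{-T}^T\Big\{\frac{F_{\ell0}(t)}{b_\ell}+VF_{\ell1}(t)\Big\}e^{ib_\ell tU}dt,\qquad|F_{\ell0}(t)|+|F_{\ell1}(t)|\le Q(t)\langle t\rangle^{-\beta}\langle b_\ell t\rangle^\alpha,$$
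*where $F_{\ell0}$, $F_{\ell1}$ and $Q$ may depend on the first half. Put $\bar Q=\sup_{|t|\le T}\|Q(t)\|_2$, and let $Z^\circ=G_0(U)+VG_1(U)$ be the sum of the terms with $b_\ell T>1$.*

*(a) $\|Z^\circ\|_*\le C\bar QB_n$ and $\|Z-Z^\circ\|_*\le C\bar QT^2$.*

*(b) If the coefficients are nonrandom and $Q\le C$, then $\int(|G_0|^2+|G_1|^2)du\le CB_n^2$ and $E|Z^\circ|^4\le CTB_n^4$.*

**Proof.** By (14) and Parseval's identity, the second moment of the $\ell$th term is at most
$$C\bar Q^2b_\ell^{-3}\int_{-T}^T\langle t\rangle^{-2\beta}\langle b_\ell t\rangle^{2\alpha}dt\le C\bar Q^2\big(b_\ell^{-3}+b_\ell^{2\alpha-3}B_n^2\big).$$
Sum the square roots over $b_\ell T>1$. By (11), the sum is at most $C\bar Q(T^{3/2}+B_n)\le C\bar QB_n$.

If $b_\ell T\le1$, subtract $b_\ell^{-1}\int_{-T}^T F_{\ell0}$ from the $\ell$th term, which does not change its seminorm. Since $|e^{ib_\ell tU}-1|\le b_\ell|tU|$ and $\beta>1$, what remains is bounded by $C(|U|+|V|)\int_{-T}^TQ$. Its norm is at most $C\bar QT$, and there are at most $4J+1\le CT$ such terms. This proves (a).

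The Parseval calculation also gives the first bound in (b). The Fourier transforms of $G_0$ and $G_1$ are supported in $[-rT,rT]$, so $\sup|G_j|^2\le CTB_n^2$ by the Cauchy–Schwarz inequality. By (14), $E|Z^\circ|^4\le C\int(|G_0|^4+|G_1|^4)du\le CTB_n^4$. ■

By (12), the variables $Z_\rho^f$ and $Z_\rho^g$ have this form with nonrandom coefficients and $Q=C$. Under B(iv), so does $Z_\rho^m$. Their variances are therefore at most $CB_n^2$.

**Lemma 12** *The event $\Omega=\{\sup_{|t|\le T}D(t)\le1/(2r)\}$ has probability at least $1-C\theta_n$. Moreover,*
$$\widehat f_X(x)-f_X^*(x)=\sum_{\rho\in\{r,s\}}(\widehat E_\rho-E)Z_\rho^f+R^f,\qquad\widehat g_X(x)-g_X^*(x)=\sum_{\rho\in\{r,s\}}(\widehat E_\rho-E)Z_\rho^g+R^g,$$
*where $E[1_\Omega(|R^f|+|R^g|)]\le C\delta_n\theta_n^{1/3}$.*

**Proof.** The probability bound follows from Lemma 10(b). We now work on $\Omega$, with $|t|\le T$.

Both sizes occur with the scale $b_\ell=r$, so $\xi_\rho\le1/2$ on $[-rT,rT]$. Hence the pilots have no zeros there, and by continuity $\widetilde\Lambda_\rho-\Lambda_\rho$ is the principal logarithm of $\widetilde\phi_\rho/\phi_\rho$. It follows that
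$$|\widetilde\Lambda_\rho-\Lambda_\rho|\le2\xi_\rho,\qquad|\widetilde A_\rho-A_\rho|\le C(\xi_\rho+\zeta_\rho).$$
Put $d_\ell=\Lambda_{[\ell]}-\widetilde\Lambda_{[\ell]}$ and $d=\sum_\ell\kappa_\ell d_\ell/b_\ell$. By (3), $\phi_1=\widetilde\phi_1e^{d+e_1}$. Using (4) and (15), we also have
$$\sum_\ell\frac{|d_\ell|}{b_\ell}\le2D,\qquad|d_\ell|\le2rD\le1,\qquad|\widetilde A_1-A_1|+\sum_\ell|\widetilde A_{[\ell]}-A_{[\ell]}|\le CH. \tag{19}$$

Taking conditional expectations in (6) gives
$$E_*\widehat\phi_1-\phi_1=\widetilde\phi_1\Big\{1+d-e^{d+e_1}+\sum_\ell\frac{\kappa_\ell}{b_\ell}(e^{d_\ell}-1-d_\ell)\Big\},$$
$$E_*\widehat\gamma_1-\gamma_1=\widetilde A_1(E_*\widehat\phi_1-\phi_1)+\sum_\ell\kappa_\ell(A_{[\ell]}-\widetilde A_{[\ell]})(\widetilde\phi_1e^{d_\ell}-\phi_1)-\phi_1e_2 .$$
By (15) and (19), the first expression has modulus at most $C|\phi_1|(D^2+1/n)$. Since $D\le\min(1,H)$ and $1/n\le H^2$, both expressions have modulus at most $C|\phi_1|H^2$. Lemma 10(a) now gives
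$$E\big[1_\Omega\{|E_*\widehat f_X(x)-f_X^*(x)|+|E_*\widehat g_X(x)-g_X^*(x)|\}\big]\le C\int_{-T}^T\langle t\rangle^{-\beta}\theta(t)^{4/3}dt\le C\delta_n\theta_n^{1/3}. \tag{20}$$
The last step holds because the integrand increases in $|t|$.

By (6), $\widehat f_X(x)-E_*\widehat f_X(x)=\sum_\rho(\widehat E_\rho-E_*)\widetilde Z_\rho^f$, and likewise for $g$. Also,
$$\frac{\widetilde\phi_1}{\widetilde\phi_{[\ell]}}=\frac{\phi_1}{\phi_{[\ell]}}e^{d_\ell-d-e_1},\qquad|d_\ell-d-e_1|\le C\min(1,H).$$
In view of (19), Lemma 11 applies to $1_\Omega(\widetilde Z_\rho^f-Z_\rho^f)$ and $1_\Omega(\widetilde Z_\rho^g-Z_\rho^g)$ with $Q=CH$. Therefore
$$\|1_\Omega(\widetilde Z_\rho^f-Z_\rho^f)\|_*+\|1_\Omega(\widetilde Z_\rho^g-Z_\rho^g)\|_*\le CB_n\theta_n^{2/3}. \tag{21}$$
The second-half families are conditionally independent. So, on $\Omega$, replacing $\widetilde Z$ by $Z$ in the centred averages costs at most $C\delta_n\theta_n^{2/3}$ in $L^2(P)$. Together with (20), this proves the lemma. ■

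**Lemma 13** *For large $T$, we have $\operatorname{var}Z_s^f\ge cB_n^2$ under the conditions on the model in Theorem 2, and $\operatorname{var}Z_s^m\ge cB_n^2$ under those in Theorem 5.*

**Proof.** Since $T^2=o(B_n)$, Lemma 11(a) lets us replace each variable by its part $Z^\circ$. Let $G$ be the function $G_0$ belonging to $Z_s^f$, and write $G(u)=(2\pi)^{-1}\int e^{ivu}\Gamma(v)dv$. Among the triples of size $s$, one has scale $r$ and all others have scale at most $b_*=\max(rq,1)<r$. Thus, for $b_*T<v<rT$,
$$\Gamma(v)=-r^{-2}e^{-ivx/r}\phi_K(vh/r)\frac{\phi_1(v/r)}{\phi_s(v)} .$$

Choose a nonzero smooth $\chi\ge0$ supported in a compact subinterval of $(b_*,r)$. By (12), we can fix this interval, independently of $h$, so that the argument of $\phi_1(v/r)/\phi_s(v)$ varies by at most one as $vh$ ranges over it. Put $\Theta(u)=\int e^{-iv(u-x/r)}\chi(vh)dv$. Parseval's identity gives
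$$\Big|\int G\Theta\,du\Big|=\Big|\int\Gamma(v)e^{ivx/r}\chi(vh)dv\Big|\ge cT^{\alpha-\beta+1}=cT^{1/2}B_n .$$
Let $\mathcal N$ be any fixed bounded neighbourhood of $x/r$. We have $\int|\Theta|^2\le CT$, $\int_{\mathcal N^c}|\Theta|^2=o(T)$ and $\int G^2\le CB_n^2$. The Cauchy–Schwarz inequality, applied on $\mathcal N$ and on its complement, yields
$$\int_{\mathcal N}G^2du\ge cB_n^2. \tag{22}$$
The density $f_s$ is continuous, so we may choose $\mathcal N$ with $f_s\ge c$ on it. The $\ell$th term of (8) has mean $\kappa_\ell f_X^*(x)/b_\ell$. By (11), $|EG(U)|\le CT=o(B_n)$. Hence $\operatorname{var}G(U)\ge cB_n^2$.

The function $G_1$ belonging to $Z_s^m$ has transform $r\Gamma/f_X(x)$ on the same band, so it also satisfies (22). For small enough $\mathcal N$ we conclude that
$$\operatorname{var}\{G_0(U)+VG_1(U)\}\ge E\{G_1(U)^2\operatorname{var}(V|U)\}\ge cB_n^2.\qquad■$$

**Proof of Theorems 2 and 5.** The bandwidth conditions give $\theta_n\to0$ and $\delta_n\to0$, and (10) holds for large $n$. Lemmas 11 and 13 show that $\sigma_{n1}(x)\asymp\delta_n$ and $\sigma_{n2}(x)\asymp\delta_n$.

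By Lemmas 12 and 11(a),
$$\widehat f_X(x)-f_X^*(x)=\sum_\rho(\widehat E_\rho-E)(Z_\rho^f)^\circ+o_p(\delta_n).$$
The sum has variance $\sigma_{n1}^2(x)\{1+o(1)\}$. By Lemma 11(b), its fourth-moment Lyapunov ratio is at most $Cn^{-3}TB_n^4/\delta_n^4=CT/n\to0$. This proves Theorem 2(a).

For regression, Lemmas 9 and 12 give $m^*(x)\to m(x)$, and $\widehat f_X(x)\to f_X(x)>0$ in probability. Hence, omitting the argument $x$, with probability tending to one,
$$\widehat m-m^*=\frac{(\widehat g_X-g_X^*)-m^*(\widehat f_X-f_X^*)}{\widehat f_X}=\sum_\rho(\widehat E_\rho-E)(Z_\rho^m)^\circ+o_p(\delta_n).$$
The same Lyapunov bound proves Theorem 5(a). The extra condition in the parts (b) says that $h^k=o(\delta_n)$, so they follow from Lemma 9. ■

**Proof of Lemmas 3 and 6.** Let $Z$ be $Z_\rho^f$ or $Z_\rho^g$, with pilot version $\widetilde Z$. The conditional mean of an empirical variance is at most the conditional variance. So (21), Lemma 11(a) and Markov's inequality give
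$$\widehat{\operatorname{var}}(\widetilde Z-Z^\circ)=o_p(B_n^2),\qquad\widehat{\operatorname{var}}\,Z^\circ=O_p(B_n^2).$$
The empirical standard deviation is a seminorm. In the setting of Theorem 5, $\widehat f_X(x)$ and $\widehat m(x)$ are consistent, so the same relations hold for $Z=Z_\rho^m$. In each case, Lemma 11(b) and Chebyshev's inequality give
$$\widehat{\operatorname{var}}\,Z^\circ=\operatorname{var}Z^\circ+O_p\big(B_n^2\sqrt{T/n}\big).$$
Thus $\widehat{\operatorname{var}}\,\widetilde Z=\operatorname{var}Z+o_p(B_n^2)$, and Lemma 13 completes the proof. Corollaries 4 and 7 follow by Slutsky's theorem. ■

**Proof of Theorem 8: upper bound.** Put $p=k/(2k+2(s-1)\beta_1+1)$ and $h=C_1n^{-p/k}$. Since $k\ge\beta-1$, we have $k/p\ge2\alpha-1$, and so $\theta_n\le C_1^{-(\alpha-1/2)}$. Choose $C_1$ so that $\theta_n\le c_0$ and $P(\Omega^c)\le1/8$.

Both $h^k$ and $\delta_n$ are of order $n^{-p}$. By Lemmas 9, 11 and 12 and Markov's inequality, for large $n$,
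$$|\widehat f_X(x)-f_X(x)|+|\widehat g_X(x)-g_X(x)|\le Cn^{-p}$$
with probability at least $3/4$, uniformly over the class. On this event B(iv) gives $|\widehat m(x)-m(x)|\le Cn^{-p}$. Larger constants give any other probability below one.

To pass to mean squared error, we use the interval construction of Devroye, Lerasle, Lugosi and Oliveira (2016). Let $j_n=\lfloor\sqrt n\rfloor$. For each $1\le j\le j_n$, form $j$ disjoint subsamples with $2\lfloor n/j\rfloor$ families of each size. Let $I_j$ be the closed interval of half-length $C(j/n)^p$ centred at a median of the $j$ resulting estimates. By Hoeffding's inequality, $I_j$ misses the target with probability at most $e^{-j/8}$.

Take the least $j$ for which $I_j\cap\dots\cap I_{j_n}$ is nonempty, and use the midpoint of that intersection. Truncate it to a fixed interval $[-C,C]$ containing all possible targets. For any $j$, if $I_j,\dots,I_{j_n}$ all contain the target, then the midpoint lies in $I_j$. So the error exceeds $2C(j/n)^p$ with probability at most $Ce^{-j/8}$. The mean squared error is therefore at most
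$$C\sum_{j\le j_n}(j/n)^{2p}e^{-j/8}+Ce^{-j_n/8}\le Cn^{-2p}.\qquad■$$

**Proof of Theorem 8: lower bound.** Let $h=n^{-1/(2k+2(s-1)\beta_1+1)}$. For each target we construct two models $P_0,P_1\in\mathcal P_{AB}$. The heavy-tailed base density and the use of Parseval's identity follow Fan (1991). Perturbing a jump measure is familiar from work on Lévy processes, such as Neumann and Reiß (2009). In this proof, constants do not depend on $L$, on $n$, or on the small number $c_1\le1$ introduced below.

*Step 1: construction.* Let $\lambda(z)=\frac8{3\pi}(1+z^2)^{-3}$. This is a density with finite fourth moment and characteristic function $\phi_\lambda(t)=e^{-|t|}(1+|t|+t^2/3)$. Put
$$\mu(y,z)=\begin{cases}\lambda(y)\lambda(z),&x\ne0,\\ \lambda(y)\{\lambda(z)+h^{-1}\lambda(z/h)\},&x=0.\end{cases}$$
Let $\Pi_\mu(v,t)=\exp\iint(e^{i(vy+tz)}-1)\mu(y,z)\,dy\,dz$ be the compound Poisson characteristic function with intensity $\mu$. Under $P_0$, the pairs $(Y_0,X_0)$ and $(\eta,\varepsilon)$ have characteristic functions
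$$e^{-v^2/2}(1+t^2)^{-\beta_1/2}\,\Pi_\mu(v,t)\qquad\text{and}\qquad(1+t^2)^{-\beta_2/2}\,\Pi_\mu(v,t).$$
The factor $(1+t^2)^{-\beta_j/2}$ corresponds to a difference of two independent gamma variables, or to zero if $\beta_j=0$.

Let $\chi\ge0$ be a nonzero even smooth function with compact support not containing zero. For $x=0$ it is specified further in Step 3. Let $\check\chi$ be the real Schwartz function with $\mathcal F\check\chi=\chi$. Let $S$ be smooth with compact support. In the density problem take $S$ even with $\int S=1$. In the regression problem take $S$ odd with $\int yS(y)dy=1$. Put
$$\tau=c_1h^{k-\beta+1},\qquad\nu(y,z)=\frac\tau hS(y)\,\check\chi\Big(\frac{z-x}h\Big),\qquad\Delta(t)=\tau e^{itx}\chi(ht).$$
The bivariate transform of $\nu$ is $\mathcal F\nu(v,t)=\mathcal FS(v)\Delta(t)$, and $\iint\nu=0$.

Under $P_1$, replace $\mu$ by $\mu+\nu$ in the family component and by $\mu(y,z)-r^{-3}\nu(y/r,z/r)$ in the individual component. We have $\tau\le c_1h$ if $x\ne0$, and $\tau=c_1$ if $x=0$. Since $|S|+|\check\chi|\le C\lambda$, both perturbations are bounded in modulus by $Cc_1\mu$. The new intensities are therefore nonnegative for small $c_1$.

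Let $\Phi_\rho^0$ and $\Phi_\rho^1$ be the characteristic functions of $(V,U)$ for size $\rho\geq1$ under the two models. Then
$$\Phi_\rho^1(v,t)=\Phi_\rho^0(v,t)\exp\Big\{\mathcal F\nu(v,t)-\frac\rho r\mathcal F\nu\Big(\frac{rv}\rho,\frac{rt}\rho\Big)\Big\}. \tag{23}$$
In particular, $\Phi_r^1=\Phi_r^0$.

Under $P_0$, the family component contains an independent compound Poisson summand with intensity $\lambda(y)\lambda(z)$. It has exactly one jump with probability $e^{-1}$. The rest of $(V,U)$ has bounded second moments, so it lies in a fixed ball with probability at least $1/2$. Hence, for $\rho=1$ and for each observed size, the density of $(V,U)$ under $P_0$ satisfies
$$p_\rho^0(y,z)\ge c\lambda(y)\lambda(z). \tag{24}$$

*Step 2: membership in the class.* The functions $\phi_\lambda(t)$, $\phi_\lambda(ht)$, $\Delta(t)$ and $\Delta(rt)$ are bounded, and their derivatives are bounded by $C/\langle t\rangle$. For $\Delta$ this holds because $|\Delta'|\le C\tau(|x|+h)\le Ch$ and $|t|\le C/h$ on its support. This gives A(i)–(ii) under both models. The fourth moments are bounded uniformly in $h$.

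The functions $a_0$ and $a_\varepsilon$ vanish by symmetry in $y$, except under $P_1$ in the regression problem. There $a_\varepsilon(t)=\Delta(t)$ and $a_0(t)=-\Delta(rt)$. So B(ii) holds.

From now on, $\phi_1$ refers to $P_0$. Under $P_0$ we have $g_X=0$ and
$$\phi_1(t)=(1+t^2)^{-\beta/2}e^{2\phi_\lambda(t)-2},$$
with the additional factor $e^{2\phi_\lambda(ht)-2}$ when $x=0$. For $x\ne0$, $\phi_1$ is $e^{-2}(1+t^2)^{-\beta/2}$ plus an exponentially decaying function. Thus $f_X$ is a fixed bounded function, infinitely differentiable away from zero. It is $k$-smooth at $x$ for large $L$.

In the density problem $g_X=0$ under both models, and we let $d_n$ be the change in $f_X$ from $P_0$ to $P_1$. In the regression problem $f_X$ is unchanged, and we let $d_n$ be the change in $g_X$. In the two problems, respectively,
$$\mathcal Fd_n(t)=\phi_1(t)\big\{e^{\Delta(t)-\Delta(rt)/r}-1\big\},\qquad\mathcal Fd_n(t)=\phi_1(t)\{\Delta(t)-\Delta(rt)\}. \tag{25}$$
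Each is supported in $c/h\le|t|\le C/h$ and is bounded by $C\tau h^\beta$. So $\sup|d_n^{(j)}|\le Ch^{k-j}$ for $0\le j\le\lceil k\rceil$. With $l=\lceil k\rceil-1$, the remainder after the Taylor polynomial of degree $l$ at $x$ is at most
$$C\min\{h^{k-l}|u|^l,\;h^{k-l-1}|u|^{l+1}\}\le C|u|^k .$$
This gives A(iv) and B(iii). Finally, B(iv) follows from (24) with $\rho=1$ and from $\sup|d_n|\le Ch^k$. Both models therefore belong to $\mathcal P_{AB}$ when $L$ and $n$ are large.

*Step 3: separation of the targets.* Put $\iota=1$ in the density problem and $\iota=0$ in the regression problem. By (25),
$$2\pi d_n(x)=\int e^{-itx}\phi_1(t)\{\Delta(t)-r^{-\iota}\Delta(rt)\}dt+O(\tau^2h^{\beta-1}). \tag{26}$$

Suppose that $x\ne0$. The term with $\Delta(t)$ equals $\tau\int\phi_1(t)\chi(ht)dt\ge c\tau h^{\beta-1}$. The term with $\Delta(rt)$ contains the oscillating factor $e^{i(r-1)tx}$, and one integration by parts shows that it is $O(\tau h^\beta)$.

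Suppose that $x=0$. After a change of variables, the integral in (26) equals
$$e^{-4}\tau h^{\beta-1}\Big[\int\chi(t)|t|^{-\beta}\big\{e^{2\phi_\lambda(t)}-r^{\beta-\iota-1}e^{2\phi_\lambda(t/r)}\big\}dt+o(1)\Big].$$
The function in braces is even and continuous. It is not identically zero, since $\phi_\lambda(t)-\phi_\lambda(t/r)$ is not constant. Choose $\chi$ supported where this function has one strict sign.

In both cases $\tau h^{\beta-1}=c_1h^k$ and $\tau\le c_1$. So $|d_n(x)|\ge cc_1h^k$ for small $c_1$ and large $n$. Since $f_X(x)\le C$, the two values of the target differ by at least $cc_1h^k$ in either problem.

*Step 4: closeness of the data distributions.* Families of size $r$ have the same distribution under both models. Let $\rho\ge s$ be an observed size, and consider the derivatives $\partial_v^j\partial_t^l$ with $0\le j,l\le3$.

Those of $\Pi_\mu$ are bounded uniformly in $h$. Hence those of $\Phi_\rho^0$ are bounded by $Ce^{-cv^2}\langle t\rangle^{-\alpha}$. By (23), those of $\Phi_\rho^1/\Phi_\rho^0-1$ are bounded by $C\tau$ and are supported in $c/h\le|t|\le C/h$. By (24) and Parseval's identity, the densities of $(V,U)$ under the two models satisfy
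$$\iint\frac{(p_\rho^1-p_\rho^0)^2}{p_\rho^0}\le C\sum_{j,l=0}^3\iint\big|\partial_v^j\partial_t^l(\Phi_\rho^1-\Phi_\rho^0)\big|^2dv\,dt\le C\tau^2h^{2\alpha-1}=\frac{Cc_1^2}n .$$

The Kullback–Leibler divergence between the laws of the whole sample is thus at most $Cc_1^2$. For small $c_1$, Pinsker's inequality makes their total variation distance at most $1/2$. Every estimator then errs by at least half the difference of the targets, with probability at least $1/4$, under one of the two models. By Step 3, its maximal mean squared error is at least $cc_1^2h^{2k}$, which is the order asserted. ■
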